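# Reaching a Phylogenetic Diversity Target: An Approximation Scheme for the Threshold Noah's Ark Problem

Claude

*Autonomous unpublished manuscript*

*Abstract.*—The Noah's Ark Problem (NAP) asks how a conservation budget should be spent to maximize expected future phylogenetic diversity (*PD*). Hartmann and Steel (2006) asked whether it is also tractable to maximize the probability that future *PD* reaches a given target. We answer this question for arbitrary rooted trees and survival probabilities, under the usual assumption that taxa survive independently. For any $\varepsilon>0$, a deterministic algorithm lists affordable plans so that every affordable plan is matched by one of them, to within $\varepsilon$ in probability, at all targets simultaneously. For fixed $\varepsilon$ the list has polynomial size, and it is found in polynomial time if either the costs or the branch lengths are polynomially bounded integers. Without that condition, a given target can be handled to the same accuracy in polynomial time if either the budget or the target is relaxed by an arbitrarily small fraction. The main tool is an anti-concentration inequality for *PD* that holds on every tree. We also show that the running time cannot be polynomial in $1/\varepsilon$ unless P = NP, and that under the Exponential Time Hypothesis its exponent must grow as a power of $1/\varepsilon$. Both lower bounds hold in a scenario where the greedy algorithm solves the ordinary NAP exactly. [Approximation scheme; biodiversity conservation; Noah's Ark Problem; phylogenetic diversity; risk; stochastic dominance.]

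A conservation plan is carried out only once, and the extinctions it fails to prevent are permanent. A planner may therefore care more about avoiding an unacceptable loss than about the average outcome (Faith, 2008). The standard framework for allocating funds, Weitzman's (1998) Noah's Ark Problem (NAP), considers only the average: it maximizes the expected phylogenetic diversity (*PD*; Faith, 1992) of the surviving taxa.

Much is known about that objective. Greedy algorithms are optimal in several scenarios (Pardi and Goldman, 2005; Steel, 2005; Hartmann and Steel, 2006). Dynamic programming handles variable costs when conservation guarantees survival (Pardi and Goldman, 2007), and it gives an approximation scheme for uncertain survival (Hickey et al., 2008). Komusiewicz and Schestag (2026) analyzed the version with several possible actions per taxon.

Hartmann and Steel (2006) ended their paper by proposing to maximize the probability that future *PD* reaches a target, and they left the tractability of this problem open. Faller et al. (2008) showed how to compute the distribution of *PD* for one fixed plan and gave conditions for it to be asymptotically normal. We know of no algorithm with a guarantee for choosing the plan on a general tree.

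On a star tree, *PD* is a sum of independent variables, and the problem is a relative of the chance-constrained knapsack problem. For such sums there are approximation schemes that relax the threshold (Li and Deshpande, 2011; Li and Yuan, 2013), and schemes that use anti-concentration to keep it exact (De, 2018; De et al., 2025). These methods rely on independent summands. On a general tree the branches are strongly dependent, because one survivor preserves a whole path and one extinction can remove it.

In this paper we give an approximation scheme for the threshold problem on every tree, with an additive error in the probability (Theorem 1 and Corollary 1). The target and the budget are both met exactly when either the costs or the branch lengths are polynomially bounded integers. In general one of the two is relaxed slightly. The algorithm controls the whole distribution of *PD*, so it applies equally to every bounded increasing utility. It rests on a description of how *PD* fluctuates that needs no assumptions on the tree or the survival probabilities (Theorem 2 and Lemma 2). Finally, we show that the form of the running time cannot be improved under standard complexity assumptions (Theorem 3).

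## Phylogenetic Diversity

Let $\mathcal T$ be a rooted tree whose $n$ leaves are the taxa. Each vertex $v$ carries the length $\lambda_v$ of the edge above it, a nonnegative integer, and the root is given such an edge as well. By inserting edges of length zero and merging edges in series, we may assume that $\mathcal T$ is binary. Let $\Lambda=\sum_v\lambda_v\ge1$.

A vertex counts as lying both above and below itself. A *path* always means a set of consecutive vertices on the way from a leaf to the root, and its length is the sum of their $\lambda_v$.

Taxon $j$ survives with probability $p_j$, independently of the others. A vertex is *alive* if some taxon below it survives, and *dead* otherwise. Write $I_v$ for the indicator that $v$ is alive, and put $q_v=\mathbb P(I_v=0)$. Future diversity is the random variable

$$PD=\sum_v\lambda_vI_v .$$

Any two of the events $\{I_v=1\}$ are independent or nested, so

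$$\operatorname{Cov}(I_v,I_w)\ge0\quad\text{for all }v,w.\tag{1}$$

## The Threshold Noah's Ark Problem

Each taxon has a finite list of *actions*. An action has a nonnegative integer cost and a rational survival probability, and one action on each list is free. A *plan* $S$ selects one action per taxon. It is *affordable* if its total cost is at most the integer budget $B\ge1$. The classical NAP has two actions: taxon $j$ survives with probability $a_j$ at no cost, or with probability $b_j$ at cost $c_j$. Longer lists describe nonlinear relationships between spending and survival. The threshold problem is:

> GIVEN THE TREE, THE ACTIONS, THE BUDGET AND A TARGET $\ell$, FIND AN AFFORDABLE PLAN $S$ THAT MAXIMIZES $\mathbb P(PD\ge\ell\mid S)$.

Denote the maximum by OPT, and let $N$ be the number of bits in the instance.

The ordinary NAP can be a poor guide to this problem. Consider two taxa on edges of lengths 1 and 1000, with $a_1=a_2=0$, $b_1=1$ and $b_2=0.01$, and with funds for only one of them. The NAP selects the second taxon. This reaches the target $\ell=1$ with probability $0.01$, although OPT $=1$.

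**Theorem 1.** *There is a deterministic algorithm that, given an instance and $0<\varepsilon\le1/2$, runs in time $\min(B,\Lambda)^2N^{\mathrm{poly}(1/\varepsilon)}$ and lists $N^{\mathrm{poly}(1/\varepsilon)}$ affordable plans with the following property. For every affordable plan $S$, some listed plan $S'$ satisfies*

$$\mathbb P(PD\ge\ell\mid S')\ \ge\ \mathbb P(PD\ge\ell\mid S)-\varepsilon\qquad\text{for all }\ell.\tag{2}$$

Integrating (2) shows that, for every nondecreasing utility of *PD* with values in $[0,1]$, the list contains a plan whose expected utility is within $\varepsilon$ of the optimum. For the threshold problem we obtain the following.

**Corollary 1.** *For $0<\varepsilon,\alpha\le1/2$, each of the following can be found deterministically:*

*(i) an affordable plan with $\mathbb P(PD\ge\ell)\ge\mathrm{OPT}-\varepsilon$, in time $\min(B,\Lambda)^2N^{\mathrm{poly}(1/\varepsilon)}$;*

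*(ii) a plan of cost at most $(1+\alpha)B$ with $\mathbb P(PD\ge\ell)\ge\mathrm{OPT}-\varepsilon$, in time $\alpha^{-2}N^{\mathrm{poly}(1/\varepsilon)}$;*

*(iii) an affordable plan with $\mathbb P(PD\ge(1-\alpha)\ell)\ge\mathrm{OPT}-\varepsilon$, in time $\alpha^{-2}N^{\mathrm{poly}(1/\varepsilon)}$.*

The factor involving $\min(B,\Lambda)$ cannot be dropped from (i) unless P = NP. On a star with $a_j=0$ and $b_j=1$, deciding whether OPT is 0 or 1 is the knapsack problem.

*Proof.* For (i), apply Theorem 1 with $\varepsilon/2$, evaluate each listed plan to within $\varepsilon/2$, and keep the best. The evaluation uses rounding to quantiles, as in approximate counting for the knapsack problem (Gopalan et al., 2011).

Working upwards, compute the joint law of $I_v$ and the surviving length below $v$. After each step, round that length down, on the event $I_v=1$, to one of $O(n/\varepsilon)$ quantiles. Choose these so that each probability $\mathbb P(I_v=1,\ \text{length}\ge x)$ falls by at most $\varepsilon/(4n)$. The rest of the tree depends on this clade only through $I_v$, so the step changes the final answer by at most $\varepsilon/(4n)$. There are fewer than $2n$ steps. All the probabilities are those of events determined by the taxa, so they have polynomial bit length.

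For (ii), use (i) directly if $\alpha B\le n$. Otherwise first replace each cost $c$ by $\lfloor cn/(\alpha B)\rfloor$ and the budget by $\lfloor n/\alpha\rfloor$. Affordable plans remain affordable, and a plan that is affordable after rounding has true cost at most $(1+\alpha)B$.

For (iii), we may take $\ell$ to be a positive integer. Reduce every length greater than $\ell$ to $\ell$, which does not change the event $PD\ge\ell$. If $\alpha\ell>2n$, also round the lengths up to multiples of $\alpha\ell/(2n)$ and take this as the unit. The rounding adds at most $\alpha\ell$ to *PD*. Now $\Lambda=O(n^2/\alpha)$, and (i) applies. ∎

The next three sections prove Theorem 1. We first show that, at a suitable scale, *PD* is the sum of a part of bounded variance and a part driven by a bounded expected number of exceptional events. We then cut the tree into pieces in which two such events rarely coincide. Finally, a dynamic program finds a plan that imitates $S$ on every piece.

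## The Spread of Future Diversity

In this section the survival probabilities are fixed. The *trunk* is the set $U=\{v:q_v\le1/8\}$, which contains all ancestors of its members. We partition the vertices into *blocks* of two kinds.

- Join each trunk vertex to its parent if its sibling is not in the trunk. This divides $U$ into paths, called *chains*. The bottom of a chain has either two children in $U$ or none, so the chains themselves form a binary tree.
- The maximal clades disjoint from $U$ are the *fringe clades*.

For $v$ in a chain, let $d_v$ be the length of the part of that chain below $v$. For $v$ in a fringe clade, let $d_v$ be the length of the path from $v$ to the top of that clade. For a block $A$ put

$$Z_A=\sum_{v\in A}\lambda_v(1-I_v)\ \text{ for a chain},\qquad Z_A=\sum_{v\in A}\lambda_vI_v\ \text{ for a fringe clade}.$$

Given a scale $s>0$, define

$$z_A=\min(Z_A/s,\,1),\qquad W(s)=\sum_A\mathbb E\,z_A^2 .$$

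We write $W=W_c+W_f$ for the contributions of the chains and the fringe clades. Nothing in this section requires integer lengths, so in the proofs we rescale to $s=1$.

**Lemma 1.** *(a) If $f\ge0$ and $f(0)=0$, then*

$$\operatorname{Var}\sum_{\text{chains }A}f(Z_A)\le3\sum_{\text{chains }A}\mathbb E f(Z_A)^2 .$$

*(b) For a fringe clade $A$, the sum of $p_j\min(d_j/s,1)^2$ over its taxa is at most $8\,\mathbb E z_A^2$.*

*Proof.* (a) Put $x_A^2=\mathbb Ef(Z_A)^2$. Two chains are independent unless one lies below the other. Suppose that $A'$ lies $k\ge1$ generations below $A$. If $Z_A>0$, then the bottom of $A$ is dead, and so are the tops of the $k$ chains that branch off on the way down to $A'$. The latter event has probability at most $8^{-k}$ and is independent of $Z_{A'}$. By the Cauchy–Schwarz inequality,

$$\operatorname{Cov}\big(f(Z_A),f(Z_{A'})\big)\le\mathbb E\,f(Z_A)f(Z_{A'})\le8^{-k/2}x_Ax_{A'} .$$

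A chain has at most $2^k$ descendants and one ancestor at distance $k$. Hence the sum of $x_Ax_{A'}$ over such pairs is at most $2^{k/2}\sum x_A^2$. The variance is therefore at most $(1+2\sum_{k\ge1}2^{-k})\sum x_A^2$.

(b) The clade dies with probability greater than $1/8$. So $j$ is its only survivor with probability at least $p_j/8$, and in that case $Z_A=d_j$. These events are disjoint. ∎

The next result is an analogue for trees of the Kolmogorov–Rogozin inequality, in the form given by Esseen (1968) for independent sums. The use of a ramp function in the proof is borrowed from Stein's method (see Chen et al., 2011).

**Theorem 2.** *For every tree, all survival probabilities, every real $x$, and every $s>0$ with $W(s)>0$,*

$$\mathbb P(x\le PD\le x+s)\le\frac{25}{\sqrt{W(s)}} .$$

*Proof.* Let $E$ be the event $x\le PD\le x+1$. Let $\varphi$ equal 0 below $x-1$, equal 3 above $x+2$, and have slope 1 in between. We claim that

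$$\pm\operatorname{Cov}\big(\varphi(PD),z_A\big)\ge\tfrac18\,\mathbb E\big[\mathbf 1_Ez_A^2\big],\tag{3}$$

with the plus sign for fringe clades and the minus sign for chains.

For a fringe clade $A$, resample its taxa independently and mark the new outcome by primes. By symmetry,

$$\operatorname{Cov}\big(\varphi(PD),z_A\big)=\mathbb E\big[(\varphi(PD)-\varphi(PD'))(z_A-z_A')\,\mathbf 1\{z_A>z_A'\}\big].$$

If $z_A>z_A'$, the top of $A$ is alive in the first outcome, so $PD-PD'\ge Z_A-Z_A'>0$. Thus the integrand is nonnegative. It is at least $z_A^2$ when $E$ occurs and $A$ is dead in the second outcome. The latter event is independent of the first outcome and has probability greater than $1/8$. This gives (3).

In a chain $A$ the dead vertices form a lower segment. Hence

$$z_A=\sum_{v\in A}\mu_v(1-I_v),\qquad\mu_v=\min(d_v,1)-\min(d_v-\lambda_v,1).\tag{4}$$

Resampling the taxa below $v\in A$ gives

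$$-\operatorname{Cov}\big(\varphi(PD),1-I_v\big)=\mathbb E\big[(1-I_v)(\varphi(PD')-\varphi(PD))\big].$$

If $v$ is dead in the first outcome, then $PD'\ge PD$. If, in addition, the bottom of $A$ is alive in the second outcome, then $PD'\ge PD+d_v$. This last event is independent of the first outcome and has probability at least $7/8$. The right side is therefore at least $\frac78\mathbb E[\mathbf 1_E(1-I_v)\min(d_v,1)]$. Multiply by $\mu_v$ and sum over $A$. Then (3) follows, because

$$\sum_{v\in A}\mu_v(1-I_v)\min(d_v,1)\ge\int_0^{z_A}y\,dy=z_A^2/2 .$$

Now put $\Delta=\sum_{\text{fringe}}z_A-\sum_{\text{chains}}z_A$ and $\Gamma=\sum_Az_A^2$. The fringe clades are independent of one another, and $z_A^4\le z_A^2$. By Lemma 1(a), both $\Delta$ and $\Gamma$ have standard deviation at most $\sqrt{W_f}+\sqrt{3W_c}\le2\sqrt W$. The standard deviations of $\varphi(PD)$ and $\mathbf 1_E$ are at most $3/2$ and $1/2$. Since $\mathbb E\Gamma=W$, summing (3) gives

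$$\mathbb P(E)W-\sqrt W\le\mathbb E[\mathbf 1_E\Gamma]\le8\operatorname{Cov}\big(\varphi(PD),\Delta\big)\le24\sqrt W.\qquad∎$$

### High, Middle, and Deep Vertices

Theorem 2 is useful when $W(s)$ is large. An upper bound on $W(s)$ gives structure of a different kind. Call a vertex

- *high* if it lies above a trunk vertex $w$ with $d_w>s$;
- *deep* if it lies outside the trunk and has $d_v>s$;
- *middle* otherwise.

Ancestors of high vertices are high, descendants of deep vertices are deep, and middle vertices have $\lambda_v\le d_v\le s$. A *tip* is a high vertex with no high child. Put $G=\sum_{v\text{ middle}}\lambda_vI_v$.

The remainder $PD-G$ equals the total length of the high vertices unless a deep taxon survives or a tip dies. To measure these events, give each vertex a *weight* $\omega_v$. It is $p_v$ for a deep taxon and $q_v$ for a tip. For any other high vertex it is the probability that $v$ is alive and has a dead high child. All remaining weights are zero.

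**Lemma 2.** *$\operatorname{Var}G\le28s^2W(s)$ and $\sum_v\omega_v\le8W(s)$.*

*Proof.* Middle vertices of the trunk have $\mu_v=\lambda_v$ in (4). By (1) and Lemma 1(a), the trunk part of $G$ has variance at most $\operatorname{Var}\sum_{\text{chains}}z_A\le3W_c$.

A fringe clade $A$ contributes at most $\sum_jI_jx_j$ to $G$, where $x_j=\min(d_j,1)$ and $j$ runs over its taxa. Since $\prod_j(1-p_j)>1/8$, we have $\sum_jp_j\le\ln8$. Lemma 1(b) then gives

$$\mathbb E\Big(\sum_jI_jx_j\Big)^2\le\sum_jp_jx_j^2+\Big(\sum_jp_jx_j\Big)^2\le(1+\ln8)\sum_jp_jx_j^2\le25\,\mathbb Ez_A^2 .$$

So $G$ has standard deviation at most $\sqrt{3W_c}+\sqrt{25W_f}\le\sqrt{28W}$.

The deep taxa have total weight at most $8W_f$, by Lemma 1(b). A chain $A$ contains at most one tip, and the death of that tip forces $z_A=1$. So the tips have total weight at most $W_c$. Finally, dead high children of live vertices are the tops of disjoint clades, each containing a dead tip. The remaining weights therefore also sum to at most $W_c$. ∎

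## Cutting the Tree into Pieces

For a set $R$ of vertices, call the components of $\mathcal T-R$ *pieces*. There are at most $2|R|+1$ of them. A *hole* of a piece is a vertex of $R$ whose parent lies in the piece.

**Lemma 3.** *For any $\delta>0$ there is a set $R$ of at most $2\sum_v\omega_v/\delta$ vertices such that every piece has weight at most $\delta$ and at most one hole.*

*Proof.* Repeatedly choose a lowest vertex whose clade has remaining weight greater than $\delta$, add it to $R$, and erase the weights in its clade. This chooses at most $\sum_v\omega_v/\delta$ vertices and leaves pieces of weight at most $\delta$. Then close $R$ under most recent common ancestors, which at most doubles its size. A piece with two holes would contain their most recent common ancestor, which is now impossible. ∎

Consider a piece $P$ with top vertex $t$ and hole $h$. Its *spine* is the set of its vertices above $h$. For $u\in\{0,1\}$, write $\mathbb P_u$ for probabilities in $P$ when $I_h$ is set to $u$. These depend only on the actions chosen within $P$. Put $\pi_u=\mathbb P(I_h=u)$. If there is no hole, the spine is empty and we use only $u=0$, with $\pi_0=1$.

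A single exceptional event may change the state of many edges. The next device records the whole change at one vertex. It is a telescoping correction of the kind used for additive functionals of Markov chains (see Dolgopyat and Sarig, 2023).

Let $\mathcal L_r$ be the set of signed sums of at most $r$ path lengths, so that $|\mathcal L_r|\le(2n)^{O(r)}$. A *coding* of $P$ gives each vertex $v$

- a label, high, middle or deep, subject only to $\lambda_v\le s$ for the label middle;
- numbers $\beta_v^u(x)\in\mathcal L_4$, for $u,x\in\{0,1\}$.

The labels need not be the true ones defined in the previous section. Let $\xi_v(x)$ equal $\lambda_v(x-1)$, $0$ or $\lambda_vx$ for the labels high, middle and deep, respectively. With $u$ fixed and omitted, define

$$Y_v=\xi_v(I_v)+\sum_c\beta_c(I_c)-\beta_v(I_v),$$

where $c$ runs over the children of $v$ in $P$. We say that $v$ *jumps* if $Y_v\ne0$.

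The *baseline* $\Lambda_P$ is the total length of the vertices labelled high. Let $G_P$ be the surviving length of those labelled middle. For every coding,

$$F_P:=\sum_{v\in P}\lambda_vI_v-\Lambda_P=G_P+\beta_t(I_t)+\sum_{v\in P}Y_v.\tag{5}$$

**Lemma 4.** *A piece with at most one hole and weight at most $\delta\le1/4$ has a coding, with the true labels, for which*

$$\sum_u\pi_u\,\mathbb P_u(\text{two or more vertices jump})\le5\delta^{3/2}.$$

*Proof.* Fix $u$, and let $H$ be the set of high vertices of $P$. We will choose a set $D\subseteq P$ of vertices that are regarded as alive by default. It will have three properties:

- it is closed under taking ancestors in $P$;
- it is obtained from $H$ by adding or removing one path;
- it contains the spine if $u=1$.

*The coding.* Put $\tilde\lambda_v=\xi_v(1)-\xi_v(0)$. This is 0 for middle vertices and $\lambda_v$ otherwise. The high part and the deep part of a path are themselves paths, so the $\tilde\lambda$-length of any path lies in $\mathcal L_2$. Let $e_v$ be the sum of $\xi_w(\mathbf 1\{w\in D\})$ over the vertices $w\in P$ below $v$. By the second property of $D$, $e_v\in\mathcal L_2$.

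For $v\notin D$, let $\rho_v$ be the $\tilde\lambda$-length of the part of $P\setminus D$ above $v$. For $v\in D$, let $\nu_v$ be the $\tilde\lambda$-length of the part of $D$ below $v$ if that part is a path, and 0 otherwise. Set

$$\beta_v(x)=\begin{cases}e_v-x(\rho_v-\tilde\lambda_v),&v\notin D,\\ e_v-(1-x)\nu_v,&v\in D.\end{cases}$$

These numbers lie in $\mathcal L_4$. On substitution the terms $e_v$ cancel, leaving

$$Y_v=\begin{cases}\rho_v\big(I_v-\sum_cI_c\big),&v\notin D,\\[2pt] (\nu_v-\tilde\lambda_v)(1-I_v)-\sum_{c\in D}\nu_c(1-I_c),&v\in D.\end{cases}\tag{6}$$

*Two jumps need two triggers.* A *trigger* is the survival of a taxon $j\in P\setminus D$ with $\rho_j>0$, or the death of a minimal (that is, lowest) vertex of $D$.

A taxon outside $D$ jumps only if its own trigger occurs. No vertex outside $D$ lies above a live hole. So, by (6), an interior vertex $v\notin D$ jumps only if $\rho_v>0$ and it has two live children in $P$. This requires two triggers.

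If no minimal vertex of $D$ is dead, nothing in $D$ jumps. If exactly one is dead, the dead vertices of $D$ form a path above it, and they have no other vertices of $D$ below them. Formula (6) vanishes along this path, so the only vertex of $D$ that can jump is the parent of its top.

Thus two jumps require two triggers. Any two triggers are independent or mutually exclusive. The probability of two jumps is therefore at most the sum, over pairs of triggers, of the products of their probabilities.

*The choice of $D$.* Call a trigger *ordinary* if it is the survival of a deep taxon or the death of a tip off the spine. The clade of a vertex off the spine lies entirely in $P$, so the ordinary triggers have total $\mathbb P_u$-probability at most $\delta$.

For $u=1$, let $D$ be the union of $H$ and the spine. The spine cannot die, so every trigger that can occur is ordinary. The contribution to the required sum is at most $\delta^2/2$.

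For $u=0$, let $L$ be the set of vertices of $H$ that have no off-spine tip of $P$ below them. This is a lower segment of the high part of the spine. If $L$ is empty, take $D=H$. All triggers are then ordinary, and the contribution is at most $\delta^2/2$. Otherwise let $w$ and $z$ be the bottom and top of $L$.

*Case 1: $q_w\le\sqrt\delta$.* Take $D=H$. The only trigger that is not ordinary is the death of $w$, and $\pi_0\mathbb P_0(w\text{ dead})=q_w$. The contribution is at most $\delta^2/2+\delta^{3/2}$.

*Case 2: $q_w>\sqrt\delta$.* Then $w$ is not a tip, because its weight is at most $\delta$. It has no high child in $P$, so $h$ is a high child of $w$. Each $v\in L$ now has a high child $c$ in $L\cup\{h\}$, and $\omega_v\ge q_c-q_v$. Summing along $L$ gives $q_h-q_z\le\delta$.

Take $D=H\setminus L$. Every trigger that is not ordinary is the survival of a taxon of $P$ below $z$. Since $q_h\ge q_w>\sqrt\delta$, the probability that at least one such taxon survives is

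$$1-q_z/q_h\le\delta/q_h\le1/2 .$$

Their survival probabilities therefore sum to at most $-\ln(1-\delta/q_h)\le2\delta/q_h$. All triggers together have total probability at most $3\delta/q_h$. As $\pi_0=q_h$, the contribution is at most $\frac92\delta^2/q_h\le\frac92\delta^{3/2}$.

In every case the contributions of $u=0$ and $u=1$ sum to at most $5\delta^{3/2}$. ∎

## The Algorithm

We may assume that $1/\varepsilon$ is an integer. Set

$$K=(100/\varepsilon)^2,\qquad\delta=\Big(\frac{\varepsilon}{3000K}\Big)^2,\qquad m=\frac{129K}{\delta},\qquad\zeta=\frac{\varepsilon}{8m},$$

$$M=\big\lceil\sqrt{449K/\zeta}\,\big\rceil,\qquad\gamma=\frac{\zeta}{14Mm},\qquad k_0=\frac{24Mm}{\zeta}.$$

These numbers and their reciprocals are bounded by polynomials in $1/\varepsilon$. Given a scale $s$, also set

$$\eta=\frac{s}{3m},\qquad\tau=\min\Big(\frac{\zeta}{4k_0+2},\frac1{12n^2}\Big),\qquad\Theta=\Big\{\frac1{2ns}\Big\}\cup\Big\{\frac{\pi k}{2Ms}:k\in\mathbb Z,\ |k|\le k_0\Big\}.$$

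### Frames and Signatures

The algorithm tries every *frame*. A frame consists of

- a scale $s\in\{1,2,4,\dots\}$ with $s\le2\Lambda$;
- a set $R$ of at most $m$ vertices that leaves at most $m$ pieces, each with at most one hole;
- an action for each taxon in $R$;
- for each piece and each $u$, a *grid* of at most $1/\gamma$ numbers from $\mathcal L_{13}$, a set that contains every possible value of $Y_v$.

There are $N^{\mathrm{poly}(1/\varepsilon)}$ frames.

Fix a frame, a piece $P$ with actions and a coding, and a value of $u$. The *record* of $v\in P$ is the pair $\sigma_v=(I_v,y_v)$, where $y_v$ summarizes the jumps in $P$ below $v$:

- with no jump, $y_v$ is a special symbol whose numerical value is 0;
- with exactly one jump, $y_v$ is its size rounded down to the grid, or $-\infty$ if that is impossible;
- with two or more jumps, $y_v=-\infty$.

Let $G_v$ be the part of $G_P$ that lies below $v$. The *signature* at $v$ consists of the vectors

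$$\Big(\mathbb E_u\big[\mathbf 1\{\sigma_v=\sigma\}\,e^{i\theta G_v}\big]\Big)_\sigma,\qquad u\in\{0,1\},\ \theta\in\Theta .$$

It has $\mathrm{poly}(1/\varepsilon)$ entries. The *distance* between two signatures is the largest $\ell^1$ distance between corresponding vectors. Summarizing a distribution by finitely many exponential moments follows Li and Deshpande (2011).

A grid is *fine* for given actions and coding if the following holds for every interval that contains no grid point: the $\mathbb P_u$-probability that $P$ has exactly one jump, with size in that interval, is at most $\gamma$. A fine grid always exists. For $k=1,2,\dots$, take the least $y$, if there is one, with $\mathbb P_u(\text{exactly one jump, of size}\le y)\ge k\gamma$.

**Lemma 5.** *Consider two choices of actions and coding on $P$, with the same numbers $\beta_t^u(x)$ and with signatures at $t$ within distance $\tau$. Mark the second choice by primes, and suppose that the grids are fine for the first. Then, for each $u$ and all real $x_0,x_1$,*

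$$\mathbb P_u\big(F_P'\ge x_{I_t'}-2\eta\big)\ge\mathbb P_u\big(F_P\ge x_{I_t}\big)-\mathbb P_u(\text{two or more jumps})-\frac{4\operatorname{Var}_uG_P+s^2}{M^2s^2}-3\zeta,$$

*where the jumps are those of the first choice.*

The proof is given in Appendix 1. The lemma assumes nothing about the second choice beyond its signature and its numbers $\beta_t$. This is why the algorithm may search over arbitrary codings.

### The Dynamic Program

Fix a frame. A *partial solution* at $v\in P$ specifies the actions and the coding on the part of $P$ below $v$. It has a cost, a baseline and a signature. Its *key* consists of the numbers $\beta_v^u(x)$ and a rounded copy of its signature. We compute and round the signature accurately enough that equal keys imply distance at most $\tau/(4n)$. Precision $1/\mathrm{poly}(n,1/\varepsilon)$ suffices, so there are $N^{\mathrm{poly}(1/\varepsilon)}$ keys.

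Process each piece from the bottom up. At a taxon, try all actions, labels and numbers $\beta_v$. At an interior vertex, combine the retained solutions of its children in $P$ in all ways, with all labels and numbers $\beta_v$. Discard solutions that cost more than $B$. For each key, retain one solution for each Pareto-optimal pair (low cost, high baseline). At most $1+\min(B,\Lambda)$ solutions remain per key.

Then combine the pieces one after another, concatenating keys, adding costs and baselines, and pruning in the same way. Finally add the actions for $R$. For each concatenated key that has an affordable plan, list one of largest baseline. The total running time and the size of the list are as stated in Theorem 1.

**Lemma 6.** *Take any affordable plan that agrees with the frame on $R$, and any codings of the pieces. Some plan listed for this frame has codings with at least the same total baseline and, at the top of every piece, the same numbers $\beta_t$ and a signature within distance $\tau$.*

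*Proof.* Fix the label of $v$ and the numbers $\beta$ at $v$ and its children. The record of $v$ is then a function of the records of its children, where a hole has state $u$ and no jump. The two children are independent. So each signature vector at $v$ is obtained by multiplying the entries of the children's vectors in pairs, multiplying each product by a number of modulus one, and adding it to the appropriate coordinate. All these vectors have $\ell^1$ norm at most 1. Errors of sizes $\epsilon_1$ and $\epsilon_2$ at the children therefore cause an error of at most $\epsilon_1+\epsilon_2$ at $v$. The same recursion computes signatures to the required precision.

Each pruning adds at most $\tau/(4n)$ to the error. By induction, the restriction of the given solution to the $r$ vertices of $P$ below $v$ has a retained representative with the same $\beta_v$, no greater cost, no smaller baseline, and signature within $r\tau/(4n)$. At the top of a piece this error is at most $\tau/2$. Combining the pieces preserves their keys, so it adds at most $\tau/(4n)$ in total. ∎

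### Proof of Theorem 1

Let $S$ be an affordable plan, and define $W$ from its survival probabilities. Let $s$ be the least of $1,2,4,\dots$ with $W(s)\le4K$. Since $W(s)\le(\Lambda/s)^2$, we have $s\le2\Lambda$. We claim that

$$\mathbb P(PD\ge\ell+s-1\mid S)\ge\mathbb P(PD\ge\ell\mid S)-\varepsilon/4\qquad\text{for all }\ell.\tag{7}$$

This is trivial for $s=1$. For $s>1$ we have $W(s)\ge W(s/2)/4>K$, and (7) follows from Theorem 2.

By Lemma 2 the total weight is at most $32K$. Lemma 3 gives a set $R$ of at most $64K/\delta$ vertices, and hence at most $m$ pieces, each of weight at most $\delta$. Code the pieces by Lemma 4, choose fine grids, and take the actions of $S$ on $R$. This defines a frame. Let $S'$ be the listed plan supplied by Lemma 6.

Transform $S$ into $S'$ by replacing the actions and coding of one piece at a time, treating each piece before those below it. At each stage, let $\Phi$ denote *PD* minus the current total baseline.

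Consider the replacement of $P$, and condition on the fates of all taxa outside $P$. This fixes the state $u$ of the hole. That state has law $\pi_u$, because nothing below the hole has been changed yet. The rest of the tree depends on $P$ only through $I_t$. Hence $\Phi=F_P+\psi(I_t)$ for some function $\psi$ that is the same before and after the replacement. Apply Lemma 5 with $x_0=x-\psi(0)$ and $x_1=x-\psi(1)$, and average over the conditioning.

By the law of total variance, (1) and Lemma 2,

$$\sum_u\pi_u\operatorname{Var}_uG_P\le\operatorname{Var}G_P\le\operatorname{Var}G\le112Ks^2 .$$

So the variance term in Lemma 5 averages to at most $449K/M^2\le\zeta$. Using Lemma 4 for the jump term, we obtain, for every $x$,

$$\mathbb P(\Phi_{\rm after}\ge x-2\eta)\ge\mathbb P(\Phi_{\rm before}\ge x)-5\delta^{3/2}-4\zeta .$$

There are at most $m$ replacements, and $m(5\delta^{3/2}+4\zeta)\le3\varepsilon/4$. The total baseline of $S'$ is at least that of $S$. Therefore

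$$\mathbb P(PD\ge x-2s/3\mid S')\ge\mathbb P(PD\ge x\mid S)-3\varepsilon/4\qquad\text{for all }x.$$

As *PD* is an integer, it suffices to prove (2) for integer $\ell$. Take $x=\ell+s-1$. Then $x-2s/3>\ell-1$, so the event on the left implies $PD\ge\ell$. Together with (7), this gives (2). ∎

## The Necessity of a Growing Exponent

The first scenario of Hartmann and Steel (2006) includes all instances of the classical NAP with equal costs and $b_j=1$. For these instances the greedy algorithm maximizes expected *PD*. The threshold problem is already hard on them.

**Theorem 3.** *Consider classical instances with $c_j=1$ and $b_j=1$ for all taxa, and with integer branch lengths bounded by a fixed polynomial in $n$. An affordable plan with $\mathbb P(PD\ge\ell)\ge\mathrm{OPT}-\varepsilon$ cannot always be found*

*(a) in time polynomial in $N$ and $1/\varepsilon$, unless P = NP;*

*(b) in time $f(\varepsilon)N^{o(\varepsilon^{-1/4})}$ for any computable $f$, unless the Exponential Time Hypothesis fails.*

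*Proof.* The notation in this proof is local. We reduce from finding a clique of size $k$ in a graph with vertices $1,\dots,r$, where $10\le k\le r$ and there is at least one edge. This problem is NP-hard, and under the Exponential Time Hypothesis it has no algorithm running in time $f(k)r^{o(k)}$ (Chen et al., 2006).

Put $x_a=a+2ra^2$ for $1\le a\le r$, and $D=6r^3$, so that $0<x_a\le D/2$. The sum $x_a+x_b$ determines $a+b$ and $a^2+b^2$, and hence the multiset $\{a,b\}$.

*Gadgets and tests.* Let $Q=\binom k2+1$ and $T=3kD$. There are $B=k+Q$ gadgets. Each gadget $g$ has a set of permitted values in $[0,D]$, an offset $M_g$ and a probability $p_g$:

| Gadget $g$ | Permitted values | $M_g$ | $p_g$ |
|---|---|---|---|
| $i$, for $1\le i\le k$ | $x_1,\dots,x_r$ | $D+x_i$ | $1/k$ |
| $ij$, for $1\le i<j\le k$ | $D-x_a-x_b$, for each edge $ab$ | $T-M_i-M_j$ | $1/Q$ |
| $*$ | $D$ | $T$ | $1/Q$ |

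The *tests* are the $Q$ sets $\{i,j,ij\}$ and $\{*\}$. Given one value $y_g$ per gadget, the *score* of a test is the sum of its values. The test $\{*\}$ has score $D$. So all scores are equal exactly when the values of the first $k$ gadgets name a clique and those of the gadgets $ij$ name its edges.

A set of gadgets has total offset $T$ if and only if it is a test. Indeed, the first $k$ gadgets together have offset less than $T$, and any two of the others have offset greater than $T$. So such a set contains exactly one of the others. If this is $*$, nothing can be added. If it is $ij$, the remaining offsets sum to $M_i+M_j$. Each of them lies in $(D,3D/2]$, so there are exactly two, and they belong to $i$ and $j$.

*The tree.* Let $n_g\le Q$ be the number of tests containing $g$. Put $J=QBD+1$ and $H=1+\sum_g(JM_g+QD)$.

For each gadget, attach to the root a lineage of length $H+JM_g+QD$. It ends in a *wild* taxon, which survives with probability $p_g$ if not conserved. The first $H$ units of the lineage form its *stem*. For each permitted value $y$, attach a *candidate* taxon to this lineage at distance $H+Q(D-y)$ from the root. Its pendant edge has length $H-Q(D-y)-n_gy$, which lies in $(0,H]$. Candidates die unless conserved.

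The budget is $B$ and the target is $\ell=2BH+JT$. The size of the instance and all its lengths are polynomial in $r$, and $r\le n$.

*Improper plans.* Call a plan *proper* if it conserves exactly one candidate in each gadget. Outside the stems and the candidates' pendant edges, the tree has total length less than $H$. Reaching $\ell$ therefore requires $B$ conserved candidates and the survival of all $B$ stems. An affordable improper plan with $B$ candidates leaves some gadget without any conserved taxon. So every affordable improper plan succeeds with probability at most $\max_gp_g\le1/10$.

*Proper plans.* Let a proper plan choose the values $y_g$, and let $\mathcal A$ be the random set of gadgets whose wild taxa survive. Then

$$PD-\ell=J\Big(\sum_{g\in\mathcal A}M_g-T\Big)+\Big(Q\sum_{g\in\mathcal A}y_g-\sum_gn_gy_g\Big).$$

The second bracket has absolute value less than $J$. If $\mathcal A$ is not a test, the plan therefore succeeds exactly when $\sum_{\mathcal A}M_g>T$, whatever its values. If $\mathcal A$ is a test, the plan succeeds exactly when the score of $\mathcal A$ is at least the average score, because $\sum_gn_gy_g$ is the sum of all scores.

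Let $P^*=\mathbb P(\sum_{\mathcal A}M_g\ge T)$. This is at least the probability that $\mathcal A$ contains two or more of the last $Q$ gadgets, which is at least $1/4$. A proper plan that names a clique succeeds with probability $P^*$. Every other proper plan fails on some test, and each test equals $\mathcal A$ with probability at least

$$k^{-2}Q^{-1}(1-1/k)^k(1-1/Q)^Q\ge\frac1{16k^4}.$$

Thus every affordable plan that does not name a clique succeeds with probability at most $P^*-1/(16k^4)$. With $\varepsilon=1/(17k^4)$, a plan within $\varepsilon$ of OPT names a clique whenever one exists. Both claims follow. ∎

## Remarks

These results answer the question of Hartmann and Steel (2006) in two directions. The threshold problem is harder than the ordinary NAP, since it is NP-hard where the latter is solved greedily. Nevertheless, for any fixed additive error in the probability, it can be solved in pseudo-polynomial time on every tree and for all survival probabilities. It can be solved in polynomial time if the budget or the target is slightly flexible. Under the Exponential Time Hypothesis, an exponent that grows as a power of $1/\varepsilon$ is unavoidable.

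The degree of the polynomial in our exponent is large, and the algorithm is not practical as it stands. It would be useful to narrow the gap to the lower bound $\varepsilon^{-1/4}$. The trees in Theorem 3 are not ultrametric, so faster schemes may exist under a molecular clock.

Two further limitations remain. The error is additive, so the guarantee says little about risks much smaller than $\varepsilon$. Also, the independence of the taxa is used throughout, and we have no corresponding result for extinctions that are linked through a food web.

## References

Chen, J., X. Huang, I. A. Kanj, and G. Xia. 2006. Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72:1346–1367.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao. 2011. Normal approximation by Stein's method. Springer, Berlin.

Cheney, E. W. 1966. Introduction to approximation theory. McGraw-Hill, New York.

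De, A. 2018. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. Proc. ACM-SIAM Symposium on Discrete Algorithms. arXiv:1712.00918.

De, A., S. Khanna, and N. White. 2025. Stochastic knapsack without relaxing the capacity. Proc. IEEE Symposium on Foundations of Computer Science.

Dolgopyat, D., and O. Sarig. 2023. Local limit theorems for inhomogeneous Markov chains. Springer, Cham.

Esseen, C.-G. 1968. On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete 9:290–308.

Faith, D. P. 1992. Conservation evaluation and phylogenetic diversity. Biol. Conserv. 61:1–10.

Faith, D. P. 2008. Threatened species and the potential loss of phylogenetic diversity: Conservation scenarios based on estimated extinction probabilities and phylogenetic risk analysis. Conserv. Biol. 22:1461–1470.

Faller, B., F. Pardi, and M. Steel. 2008. Distribution of phylogenetic diversity under random extinction. J. Theor. Biol. 251:286–296.

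Gopalan, P., A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. 2011. An FPTAS for #knapsack and related counting problems. Proc. IEEE Symposium on Foundations of Computer Science.

Hartmann, K., and M. Steel. 2006. Maximizing phylogenetic diversity in biodiversity conservation: Greedy solutions to the Noah's Ark Problem. Syst. Biol. 55:644–651.

Hickey, G., P. Carmi, A. Maheshwari, and N. Zeh. 2008. NAPX: A polynomial time approximation scheme for the Noah's Ark Problem. arXiv:0805.1661.

Komusiewicz, C., and J. Schestag. 2026. A multivariate complexity analysis of the Generalized Noah's Ark Problem. Discrete Appl. Math. 382:137–154.

Li, J., and A. Deshpande. 2011. Maximizing expected utility for stochastic combinatorial optimization problems. Proc. IEEE Symposium on Foundations of Computer Science.

Li, J., and W. Yuan. 2013. Stochastic combinatorial optimization via Poisson approximation. Proc. ACM Symposium on Theory of Computing. arXiv:1211.1149.

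Pardi, F., and N. Goldman. 2005. Species choice for comparative genomics: Being greedy works. PLoS Genet. 1:e71.

Pardi, F., and N. Goldman. 2007. Resource-aware taxon selection for maximizing phylogenetic diversity. Syst. Biol. 56:431–444.

Steel, M. 2005. Phylogenetic diversity and the greedy algorithm. Syst. Biol. 54:527–529.

Weitzman, M. L. 1998. The Noah's Ark Problem. Econometrica 66:1279–1298.

## Appendix 1

### Replacing One Piece

We use Jackson's theorem in the following form (see Cheney, 1966). A function with period $\Pi$ and Lipschitz constant $C$ is uniformly within $C\Pi/k$ of a trigonometric polynomial of degree at most $k$ with the same period.

*Proof of Lemma 5.* Fix $u$, and drop the subscripts $u$, $P$ and $t$. Let $c=\mathbb EG$ and $V=\operatorname{Var}G$.

*Both middle parts are concentrated.* The numbers $G$, $G'$ and $c$ lie in $[0,2ns]$. For $|y|\le1$ we have $y^2/3\le1-\cos y\le y^2/2$. Comparing the signatures at $\theta=1/(2ns)$ gives

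$$\tfrac13\theta^2\,\mathbb E(G'-c)^2\le\mathbb E\big[1-\cos\theta(G'-c)\big]\le\tfrac12\theta^2V+\tau .$$

Hence $\mathbb E(G'-c)^2\le2V+s^2$. By Chebyshev's inequality,

$$\mathbb P(|G-c|>Ms)\le\frac V{M^2s^2},\qquad\mathbb P(|G'-c|>Ms)\le\frac{2V+s^2}{M^2s^2}.\tag{8}$$

*Rounding the jump costs little.* Write the record at the top as $\sigma=(I,y)$, and put $\hat F=G+\beta(I)+y$. Define $\hat F'$ in the same way. By (5), $\hat F\le F$ and $\hat F'\le F'$ always hold.

Suppose that $F\ge x_I$ but $\hat F<x_I-\eta$, that there is at most one jump, and that $|G-c|\le Ms$. Then there is exactly one jump; call its size $Y$. Let $\bar G$ be $G$ rounded up to the lattice $c+\eta\mathbb Z$, and put $r=x_I-\beta(I)-\bar G$. The two inequalities give $y<r\le Y$, so $[r,Y]$ contains no grid point.

For a fixed $r$, this event has probability at most $\gamma$, because the grid is fine. There are at most $2(6Mm+1)\le14Mm$ possible values of $r$. Therefore

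$$\mathbb P(\hat F\ge x_I-\eta)\ge\mathbb P(F\ge x_I)-\mathbb P(\text{two or more jumps})-\frac V{M^2s^2}-\zeta.\tag{9}$$

*Close signatures give close probabilities.* For each record $\sigma=(I,y)$, define a function $g_\sigma(z)$. It equals 0 when $z+\beta(I)+y\le x_I-2\eta$, equals 1 when $z+\beta(I)+y\ge x_I-\eta$, and is linear in between. The two choices have the same $\beta$, so

$$\mathbb P(\hat F\ge x_I-\eta)\le\mathbb Eg_\sigma(G),\qquad\mathbb Eg_{\sigma'}(G')\le\mathbb P(F'\ge x_{I'}-2\eta).\tag{10}$$

Restrict $g_\sigma$ to $[c-Ms,c+Ms]$ and extend it by reflection to a function of period $4Ms$. The extension takes values in $[0,1]$ and has Lipschitz constant $1/\eta$. Using it in place of $g_\sigma$ changes the two expectations by at most the respective probabilities in (8).

By Jackson's theorem, the extension is within $4Ms/(\eta k_0)=\zeta/2$ of a trigonometric polynomial with frequencies in $\Theta$. This polynomial is bounded by 2, so each of its $2k_0+1$ coefficients has modulus at most 2. Since the signatures are within distance $\tau$, the expectations of these polynomials under the two choices differ by at most $2(2k_0+1)\tau\le\zeta$. Altogether,

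$$\big|\mathbb Eg_\sigma(G)-\mathbb Eg_{\sigma'}(G')\big|\le\frac{3V+s^2}{M^2s^2}+2\zeta .$$

Combining this with (9) and (10) proves the lemma. ∎
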